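\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A short proof of Hanner's inequality for many functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the Jenkins--Tkocz theorem: Hanner's inequality for
many real functions, with independent coefficients uniform on the unit sphere
of $\R^d$, holds when $p\ge2$, $d\ge2$, and is reversed when $1\le p\le2$,
$d\ge3$. A separate argument removes the restrictions on $d$, so that
Rademacher and Steinhaus coefficients are covered for all $1\le p<\infty$.
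\end{abstract}

\maketitle

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 26D15;
Secondary 60E15.

\noindent {\em Key words.} Hanner's inequality, spherical means, subharmonic
functions, Rademacher sums.
\end{footnotesize}

\bigskip

\section{Introduction and the main result}

In order to find the modulus of convexity of $L_p$, Hanner \cite{Ha} used the
inequality
\[
\|f_1+f_2\|_p^p+\|f_1-f_2\|_p^p\le
\big(\|f_1\|_p+\|f_2\|_p\big)^p+\big|\|f_1\|_p-\|f_2\|_p\big|^p,
\]
which is valid for $p\ge2$ and changes direction for $1\le p\le2$. In this note
$p$ is finite and $L_p$ consists of real functions on $[0,1]$.

Each side is a sum over a choice of sign, which suggests a version for $n$
functions,
\begin{equation}\label{eq:signs}
\E\left\|\sum_{k=1}^n\e_kf_k\right\|_p^p\le
\E\left|\sum_{k=1}^n\e_k\|f_k\|_p\right|^p,
\end{equation}
with independent Rademacher variables (uniform random signs) $\e_k$. Schechtman
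\cite{Sch} proved \eqref{eq:signs} for $p\ge3$. Jenkins and Tkocz \cite{JT}
reached smaller exponents for the analogous inequality with random unit vectors
in place of signs, the planar case being that of Steinhaus variables. To state
their theorem, we write $|\cdot|$ for the Euclidean norm and put
$\|g\|_p^p=\int_0^1|g(t)|^p\dd t$ for $g\colon[0,1]\to\R^d$.

\begin{theorem}[Jenkins--Tkocz]\label{thm:main}
Suppose that $\xi_1,\dots,\xi_n$ are independent and uniformly distributed on
the unit sphere $S^{d-1}$, and that $f_1,\dots,f_n\in L_p$. If $p\ge2$ and
$d\ge2$, then
\begin{equation}\label{eq:main}
\E\left\|\sum_{k=1}^n\xi_kf_k\right\|_p^p\le
\E\left|\sum_{k=1}^n\xi_k\|f_k\|_p\right|^p.
\end{equation}
If $1\le p\le2$ and $d\ge3$, then the opposite inequality holds.
\end{theorem}

Our main purpose is a simple proof of this theorem. The proof in \cite{JT}
passes to one-dimensional marginals and, as in \cite{Sch}, analyses a Hessian.
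The signs of its off-diagonal entries come from a two-point inequality, combined
with unimodality when $d\ge3$ and with a complex power series when $d=2$. We
replace these steps by the divergence theorem and an integration along a path,
treating all dimensions together.

Section 2 contains the whole proof. In the concluding remarks, which are
independent of it, we settle the cases left open in \cite{JT}.

\section{Proofs}

\subsection{Overview}
Let
\[
F(a)=\E\left|\sum_{k=1}^na_k\xi_k\right|^p,\qquad a\in\R^n.
\]
This function is $p$-homogeneous, even in each variable, and $C^1$ when $p>1$.
Inequality \eqref{eq:main} reads
\begin{equation}\label{eq:goal}
\int_0^1F\big(|f_1(t)|,\dots,|f_n(t)|\big)\,\dd t\le
F\big(\|f_1\|_p,\dots,\|f_n\|_p\big).
\end{equation}
We show that $\partial_kF$ is monotone in the variables other than $a_k$, and
then integrate.

Both steps have precedents. The first rests on the sign of $\Delta\Delta|x|^p$;
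Baernstein and Culverhouse \cite{BC} used bisubharmonicity to obtain Khinchin
inequalities for the same random sums. The second is a version of the principle,
going back to Choquet \cite{Ch} (see K\"onig \cite{Ko}), that $1$-homogeneous
supermodular functions on an orthant are concave. We need no result from these
papers.

\subsection{Spherical means}
Let $\xi$ be uniform on $S^{d-1}$, and let $U$ be uniform on the unit ball of
$\R^d$ and independent of the $\xi_k$. For a smooth function $g$ on $\R^d$,
$x\in\R^d$ and $r>0$, the divergence theorem gives
\begin{equation}\label{eq:div}
\frac{\dd}{\dd r}\E g(x+r\xi)=\E\scal{\nabla g(x+r\xi)}{\xi}
=\frac rd\,\E\Delta g(x+rU).
\end{equation}
We shall apply this to $g_q(x)=(|x|^2+\delta)^{q/2}$ with $0<\delta\le1$, for
which
\begin{equation}\label{eq:lap}
\Delta g_q(x)=q\,(|x|^2+\delta)^{q/2-2}\big((q+d-2)|x|^2+d\delta\big).
\end{equation}

\begin{lemma}\label{lm:monotone}
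Let $j\ne k$ and $a_k>0$. As a function of $a_j\in[0,\infty)$, the derivative
$\partial_kF(a)$ is nondecreasing if $p\ge2$, $d\ge2$, and nonincreasing if
$1<p\le2$, $d\ge3$.
\end{lemma}

\begin{proof}
Use the second equality in \eqref{eq:div} with $g=g_p$, $r=a_k$ and
$x=\sum_{l\ne k}a_l\xi_l$, and let $\delta\to0$. Dominated convergence applies,
because $\nabla g_p$ is locally bounded uniformly in $\delta$, and
$|\Delta g_p|\le C_{p,d}(1+|\cdot|^{p-2})$, a locally integrable function.
Averaging over the $\xi_l$, we get
\[
\partial_kF(a)=\frac{p(p+d-2)}{d}\,a_k\,\E|Y|^{p-2},
\qquad Y=a_kU+\sum_{l\ne k}a_l\xi_l.
\]
Now take $q=p-2$. In both cases $q+d-2\ge0$, so by \eqref{eq:lap} the function
$\Delta g_q$ has the sign of $q$. Applying \eqref{eq:div} to $\xi_j$, with the
other vectors fixed, we see that $\E g_q(Y)$ is nondecreasing in $a_j$ if
$q\ge0$, and nonincreasing if $q\le0$. As $\delta\to0$, it tends to
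$\E|Y|^{p-2}$ by monotone convergence.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
Let $p\ge2$. After discarding the functions which vanish almost everywhere, we
may assume that $a_k=\|f_k\|_p>0$ for all $k$. Given $b\in[0,\infty)^n$, join
$0$ to $b$ by the piecewise linear path
\[
\gamma(s)=\big(\min\{sa_1,b_1\},\dots,\min\{sa_n,b_n\}\big),\qquad s\ge0.
\]
Its $k$th coordinate moves only for $0<s<b_k/a_k$. For such $s$ we have
$\gamma_k(s)=sa_k$ and $0\le\gamma_j(s)\le sa_j$ for all $j$, so Lemma
\ref{lm:monotone} and homogeneity give
\begin{equation}\label{eq:compare}
\partial_kF(\gamma(s))\le\partial_kF(sa)=s^{p-1}\partial_kF(a).
\end{equation}
Consequently,
\begin{equation}\label{eq:tangent}
F(b)=\sum_{k=1}^n\int_0^{b_k/a_k}a_k\,\partial_kF(\gamma(s))\,\dd s
\le\frac1p\sum_{k=1}^n\frac{b_k^p}{a_k^p}\,a_k\,\partial_kF(a).
\end{equation}
Put $b_k=|f_k(t)|$ and integrate over $t\in[0,1]$. The right hand side becomes
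$\frac1p\sum_ka_k\partial_kF(a)$, which equals $F(a)$ by Euler's identity. This
is \eqref{eq:goal}.

When $1<p\le2$ and $d\ge3$, Lemma \ref{lm:monotone} reverses
\eqref{eq:compare}, and with it \eqref{eq:tangent} and \eqref{eq:goal}. When
$p=1$, the function $F$ is a norm and the reverse of \eqref{eq:goal} is the
triangle inequality. \hfill$\square$

\section{Concluding remarks}

\subsection{Remaining range}
The proof of Lemma \ref{lm:monotone} uses $p+d\ge4$, which for $d\ge2$ and
$p\ge1$ is exactly the range of Theorem \ref{thm:main}. Jenkins and Tkocz
conjectured that the restrictions on $d$ can be dropped. The cases in question
are $d=1$ with $p\in(1,2)\cup(2,3)$, and $d=2$ with $p\in(1,2)$. (The statement
for $d=1$ appears in \cite{KOT}, but an error in its proof is pointed out in
\cite{JT}. We know of no other proof.) A different and somewhat longer argument
confirms the conjecture.

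\begin{theorem}\label{thm:all}
For every $d\ge1$ and all $f_1,\dots,f_n\in L_p$, inequality \eqref{eq:main}
holds if $p\ge2$, and its reverse holds if $1\le p\le2$. In particular, the same
is true of \eqref{eq:signs}.
\end{theorem}

Here we do use Schechtman's reduction to a Hessian \cite{Sch}. The new point is
that the sign of the whole quadratic form can be read off from a comparison of
complex and real Rademacher sums.

\subsection{Complex coefficients}
For $p\ge3$ the next lemma follows from Schechtman's theorem, as the Euclidean
plane embeds isometrically in $L_p$. Our proof uses two familiar devices: signs
of random projections, as in proofs of Grothendieck's inequality, and
truncation, as in real interpolation.

\begin{lemma}\label{lm:complex}
For $z_1,\dots,z_n\in\C$, let $Z=\sum_kz_k\e_k$ and $X=\sum_k|z_k|\e_k$. Then
$\E|Z|^p\le\E|X|^p$ if $p>2$, and $\E|Z|^p\ge\E|X|^p$ if $1<p<2$.
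\end{lemma}

\begin{proof}
Write $z_k=|z_k|e^{i\alpha_k}$ and
$\sigma_k(\alpha)=\sgn\cos(\alpha-\alpha_k)$. For $h\colon\{-1,1\}^n\to\R$
define
\[
Th(\e)=\frac14\int_0^{2\pi}e^{i\alpha}\,
h\big(\sigma_1(\alpha)\e_1,\dots,\sigma_n(\alpha)\e_n\big)\,\dd\alpha.
\]
Since $h$ is real and $\int_0^{2\pi}|\cos(\alpha-\beta)|\,\dd\alpha=4$, we have
$\operatorname{Re}(e^{-i\beta}Th)\le\max|h|$ for every real $\beta$. Thus
$|Th|\le\max|h|$. Each Walsh function $\prod_{k\in A}\e_k$ is an eigenfunction
of $T$, and by this bound its eigenvalue has modulus at most $1$. As these
functions form an orthonormal basis, $\E|Th|^2\le\E h^2$. Finally, the
eigenvalue of $\e_k$ is
$\frac14\int_0^{2\pi}e^{i\alpha}\sigma_k(\alpha)\,\dd\alpha=e^{i\alpha_k}$,
so $TX=Z$.

Given $u>0$, take $h=\max\{-u,\min\{X,u\}\}$. Then $|Th|\le u$, and therefore
\begin{equation}\label{eq:tails}
\E(|Z|-u)_+^2\le\E|Z-Th|^2=\E|T(X-h)|^2\le\E(X-h)^2=\E(|X|-u)_+^2.
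\end{equation}
By scaling, there are constants $0<c_p<\infty$ such that for all $r\ge0$,
\[
c_pr^p=
\begin{cases}
\int_0^\infty(r-u)_+^2\,u^{p-3}\,\dd u,&p>2,\\[4pt]
\int_0^\infty\big(r^2-(r-u)_+^2\big)\,u^{p-3}\,\dd u,&1<p<2.
\end{cases}
\]
Both claims now follow from \eqref{eq:tails}, the second because
$\E|Z|^2=\E X^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
For $p=2$ there is equality, and for $p=1$ we use the triangle inequality as
before. Let $p>2$. We claim that
\[
\phi(x)=\E\left|\sum_{k=1}^nx_k^{1/p}\e_k\right|^p
\]
is concave on $[0,\infty)^n$. Call $x\in(0,\infty)^n$ regular if none of the
sums $\sum_k\pm x_k^{1/p}$ is zero. For a regular $x$ and $y\in\R^n$, put
$a_k=x_k^{1/p}$, $t_k=y_k/x_k$ and
\[
S=\sum_ka_k\e_k,\qquad B=\sum_kt_ka_k\e_k,\qquad C=\sum_kt_k^2a_k\e_k.
\]
Apply Lemma \ref{lm:complex} to $z_k=a_k(1+i\tau t_k)$, with real $\tau\to0$.
Here $Z=S+i\tau B$ and $X=S+\frac12\tau^2C+O(\tau^4)$, so
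\[
0\ge\E|Z|^p-\E|X|^p=\frac p2\,\tau^2\,\E\big[|S|^{p-2}(B^2-SC)\big]+O(\tau^4).
\]
On the other hand, the first two derivatives of
$\sum_k(x_k+\tau y_k)^{1/p}\e_k$ at $\tau=0$ are $\frac1pB$ and
$-\frac{p-1}{p^2}C$. Hence
\[
\frac{\dd^2}{\dd\tau^2}\Big|_{\tau=0}\phi(x+\tau y)
=\frac{p-1}{p}\,\E\big[|S|^{p-2}(B^2-SC)\big]\le0.
\]
A closed segment in $(0,\infty)^n$ with a regular endpoint has only finitely
many points which are not regular, since the sums $\sum_k\pm x_k^{1/p}$ are real
analytic along it. As $\phi$ is $C^1$ on $(0,\infty)^n$ (this needs only $p>1$),
it is concave on every such segment. Regular points are dense, so the claim
follows by continuity.

We pass to spheres by a standard identity, used also in \cite{KK,JT}. Let
$\theta_k$ be the first coordinate of $\xi_k$ and let $m=\E|\theta_1|^p$. Then
$m|v|^p=\E|\scal{v}{\xi}|^p$ for every $v\in\R^d$. By rotational invariance, and
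because the $\theta_k$ are independent and symmetric,
\[
mF(b)=\E\left|\sum_{k=1}^nb_k\theta_k\right|^p
=\E\,\phi\big(|\theta_1b_1|^p,\dots,|\theta_nb_n|^p\big).
\]
Thus $F(x_1^{1/p},\dots,x_n^{1/p})$ is concave in $x$, and Jensen's inequality
gives \eqref{eq:goal}.

For $1<p<2$, Lemma \ref{lm:complex} has the opposite direction. The same
argument then shows that $\phi$ is convex, and \eqref{eq:goal} is reversed.
\hfill$\square$

\end{document}
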